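# Outrunning the Adversary: Sparse Uploading in Federated Edge Learning with Moving Byzantine Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fed-MS aims to tolerate $B$ Byzantine parameter servers (PSs) out of $P>2B$ while each of $K$ honest clients uploads to one PS per round. We ask how many uploads are needed when the adversary can move between PSs. We assume smooth $\mu$-strongly convex objectives with gradient heterogeneity $\zeta^2>0$, synchronous rounds, broadcasting PSs and no secret keys. Suppose each client may contact $r$ PSs per round and the adversary moves freely. If $m=\lfloor B/r\rfloor<K$, the best optimality gap that any algorithm can guarantee is exactly $\frac{m}{K-m}\cdot\frac{\zeta^2}{2\mu}$. Additional benign PSs therefore do not help, and exact learning is possible if and only if $r\ge B+1$. If the adversary captures at most $s$ new PSs per round and $P>2B(s+1)$, the same formula holds with $m=\lfloor s/r\rfloor$. Above these thresholds, we give an efficient protocol that computes exact fixed-point sums with high probability. Below them, given enough clients and PSs and exact gradients, a windowed version of Fed-MS reaches the floor up to a constant factor at a linear rate. The lower bound also refutes the published $\mathcal O(1/T)$ guarantee of Fed-MS, even for an adversary that never moves.**

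***Index Terms*—Federated Learning, Edge Networks, Mobile Byzantine Faults, Minimax Error.**

## I. Introduction

In federated edge learning (FEEL), the PSs are exposed devices and may themselves be compromised. Qi et al. [1] address this with Fed-MS. Every client uploads to one random PS, every PS broadcasts the average of what it received, and every client takes a trimmed mean of the broadcasts. Sparse uploading makes the scheme attractive, since its upload cost equals that of learning with a single trusted PS.

Fed-MS keeps no record of which PS said what, and its analysis never uses the fact that the Byzantine PSs are the same in every round. This suggests that it should also tolerate an adversary that moves, as happens when PSs are repeatedly compromised and restored. Against a static adversary, a client can deliver an update by slowly repeating it to $2B+1$ PSs. A moving adversary can keep pace with such repetition. This leads to our question:

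*If each client contacts only $r$ PSs per round and the adversary captures up to $s$ new PSs per round, how well can any algorithm learn?*

Our contributions, for smooth strongly convex objectives in the model of Section III, are as follows.

- **The error floor (Theorem 1).** The optimal gap is $\frac{m}{K-m}\cdot\frac{\zeta^2}{2\mu}$ with $m=\lfloor s/r\rfloor<K$. This is exact for a freely moving adversary ($s=B$) and every $P>2B$, and for any speed $s$ when $P>2B(s+1)$. In the latter range only the speed of the adversary matters, not its size. For smaller $P$ we give upper and lower bounds. The algorithm that attains the exact constant takes exponential time.
- **An efficient exact protocol (Theorem 2).** Against a freely moving adversary, $r=B+1$ contacts suffice to compute an exact fixed-point sum with high probability in logarithmically many rounds. Plain majority voting needs $2B+1$. The protocol extends to slower adversaries.
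- **An efficient order-optimal algorithm (Theorem 3).** If $r\le s$, $P\ge 8B$, $K\ge128s/r$ and gradients are exact, windowed Fed-MS converges linearly to within a constant factor of the floor, on average over clients.
- **A correction (Corollary 1).** Fed-MS need not converge to the optimum, even when the Byzantine set is fixed.

**Roadmap.** Section II reviews earlier work and Section III sets up the problem. Section IV describes the algorithms, and Section V contains the proofs. Section VI evaluates the floor on an example, and Section VII concludes.

## II. Related Work

**Learning with Byzantine Servers or Clients.** ByzSGD [2] tolerates Byzantine servers by having workers communicate with all replicas. Del Pozzo et al. [3] route each client through one coordinator, relying on encryption and signatures. We know of no earlier error lower bound in terms of the number of servers contacted per round. With $f$ Byzantine *clients*, a floor of order $f\zeta^2/(\mu K)$ is known [4], [5]. In our setting all clients are honest, and the question is how many of them the PSs can impersonate. Karimireddy et al. [6] show that permutation-invariant algorithms fail against Byzantine workers, and Corollary 1 uses the same kind of invariance. Dorfman et al. [7] study workers whose Byzantine status changes over time.

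**Moving Adversaries.** Mobile faults go back to Ostrovsky and Yung [8]. Recent results such as [9] let a node use all its links in every round. The closest work to our lower bound is by Dolev et al. [10]. They show that an adversary active on $t$ radio channels per round can disrupt $t$ nodes, by simulating copies of them. Part (a) of Lemma 5 adapts that idea, which is a form of symmetrization [11]. Our main addition is the matching upper bound, which fixes the dependence on $r$ and $s$ and the exact constant.

**Exact Aggregation.** In gradient coding, DRACO [12] uses $2B+1$ replicas. Hofmeister et al. [13] use $B+1$, with a trusted node that recomputes disputed gradients. We have no trusted node. We combine two known tools instead: conveying information by silence [14], and selecting from a short list by a reliably delivered hash [15].

## III. System Model and Problem Definitions

### A. FEEL Model with Moving Byzantine PSs

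There are $K\ge2$ honest clients and $P>2B$ PSs. Client $k$ holds $F_k:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\frac1K\sum_kF_k$, whose minimum is $F^*$. The only links are between clients and PSs, and they are reliable and authenticated. Each synchronous round $t$ has three stages.

- **Uploading.** Each client sends messages of any length to at most $r\ge1$ PSs of its choice.
- **Corruption.** The adversary selects a set $S_t$ of at most $B$ PSs. For $t>1$ it must satisfy $|S_t\setminus S_{t-1}|\le s$, where the integer $s\in[0,B]$ is its *speed*.
- **Dissemination.** Each PS outside $S_t$ runs its program and broadcasts one message to all clients. A PS in $S_t$ may send arbitrary, inconsistent messages.

The case $s=0$ is the static adversary of [1]. The case $s=B$ is a freely moving adversary.

**Capability and Knowledge of the Adversary.** As in [1], the adversary knows the algorithm and the whole current state, so there are no secret keys. It cannot predict future coins. It may overwrite the memory of a PS in $S_t$. Once released, that PS resumes its program with the correct clock and is not told that it was corrupted.

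Our lower bounds allow PSs with arbitrary programs and memory. Our algorithms use memoryless PSs.

### B. Problem Definition

Let $w_T^k$ be the output of client $k$ after $T$ rounds. The *error floor* is

$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{\text{instances, adversaries}}\ \limsup_{T\to\infty}\ \max_k\ \mathbb E\,[F(w_T^k)-F^*].$$

Algorithms may be randomized, and instances satisfy Assumptions 1 and 2 of Section V. Define

$$\Phi(m)=\frac{m}{K-m}\cdot\frac{\zeta^2}{2\mu},\qquad s^*=\min\Big\{B,\frac{sP}{P-2B}\Big\},\qquad m^*=\lfloor s^*/r\rfloor .$$

Note that $s^*\ge s$. We assume throughout that $m^*<K$.

A *window* is a run of $\tau$ consecutive rounds. During a window the adversary occupies at most

$$H=B+s(\tau-1)$$

different PSs.

## IV. Byzantine-resilient FEEL Algorithms

### A. Challenges and Solutions

The first challenge is that a majority vote needs $2H+1$ informed PSs, while a client reaches only $r\tau$ of them in a window. Silence doubles this reach. If a client contacts one set of $r$ PSs to say 0 and another set to say 1, then all $2r$ PSs learn its bit.

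The second challenge is that one client may still be unable to outvote the adversary. We then let $m+1$ clients vote together. Their outcome is reliable whenever they are unanimous, and this is enough to attain the optimal error. The vote requires

$$2H+1\le P,\qquad H+1\le r\tau(m+1). \tag{1}$$

### B. Detailed Description

**Algorithm 1: Silent vote** of a group $A$ of $m+1$ clients with bits $(b_k)_{k\in A}$, under (1).

1. Partition $2H+1$ fixed PSs into blocks of size at most $2r$, indexed by $(k,t)\in A\times\{1,\dots,\tau\}$. This is possible by (1). Split each block into a 0-side and a 1-side, each of size at most $r$.
2. In round $t$, client $k\in A$ pings the $b_k$-side of block $(k,t)$.
3. In the same round, a PS on the $c$-side of that block broadcasts $c$ if $k$ pinged it, and $1-c$ otherwise.
4. Every client takes the majority of the $2H+1$ reports, reading a missing or malformed report as 0.

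When (1) holds with $m=0$, all $K$ clients can use the same $\tau$ blocks simultaneously. Each PS then infers all $K$ bits and broadcasts their sum, and clients take the majority value. We call this a *silent count*.

**Algorithm 2: Checked sum** of vectors $z_k\in\mathbb Z^d\cap[-M,M]^d$, under (1) with $m=0$. Fix a prime $p>2KM$ and let $\ell=\lceil\log_2p\rceil$.

1. During one window, all clients send their vectors to the same $H+1$ PSs, at most $r$ per round and following the same schedule. Each of these PSs broadcasts the sum. Each client lists the reports that lie in $\mathbb Z^d\cap[-KM,KM]^d$.
2. Client 0 then draws $\alpha$ uniformly from $\{0,\dots,p-1\}$. It announces $\alpha$ by $\ell$ silent counts, in which the other clients enter 0.
3. Let $h(z)=\sum_{i=0}^{d-1}z[i]\,\alpha^i\bmod p$. The clients compute $\sum_kh(z_k)$ by $\ell$ silent counts, one for each binary digit.
4. Each client outputs a listed vector whose hash equals this sum modulo $p$.

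**Algorithm 3: Windowed Fed-MS**, on a fixed pool of $Q$ PSs with $\max\{2H+1,r\}\le Q\le P$. All clients start at $w_0$. Iteration $n$ takes one window.

1. Client $k$ computes $v^k=w_n^k-g^k/L$, where $g^k$ is its stochastic gradient at $w_n^k$.
2. In each round, it sends $v^k$ to a fresh uniformly random $r$-subset of the pool. Each PS broadcasts the sum and the number of its uploads in that round.
3. For each PS $i$, client $k$ divides the total reported sum by the total reported number to obtain $\tilde a_i^k$. If that number is zero or a report is malformed, it sets $\tilde a_i^k=v^k$.
4. In each coordinate, it discards the $H$ largest and $H$ smallest of the $Q$ values $\tilde a_i^k$ and averages the rest. The result is $w_{n+1}^k$.

For $r=\tau=1$, this is Fed-MS on the pool, with one local step and a constant learning rate.

## V. Convergence Analysis

### A. Notations and Assumptions

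**Assumption 1.** *Each $F_k$ is $L$-smooth and $\mu$-strongly convex.*

**Assumption 2.** *For some $\zeta>0$ and all $w$, $\frac1K\sum_k\|\nabla F_k(w)-\nabla F(w)\|^2\le\zeta^2$.*

Gradients are exact except in Theorem 3, which uses the following assumption.

**Assumption 3.** *Given the past, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.*

For $x\in\mathbb R^K$, write $\bar x$ for its mean and $\mathrm{sd}(x)^2=\frac1K\sum_k(x_k-\bar x)^2$. We use a standard inequality, valid for all $w$ and $g$:

$$F(w-g/L)-F^*\le\Big(1-\frac\mu L\Big)(F(w)-F^*)+\frac{\|g-\nabla F(w)\|^2}{2L}. \tag{2}$$

Indeed, smoothness bounds $F(w-g/L)$ by $F(w)-\frac1{2L}\|\nabla F(w)\|^2+\frac1{2L}\|g-\nabla F(w)\|^2$, and strong convexity gives $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$.

### B. Analysis of the Estimation Error

**Lemma 1.** *Some window length $\tau$ satisfies (1) with $m=m^*$.*

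*Proof.* If $s=0$, take $\tau=B+1$, so that $H=B$. Otherwise it suffices to find $\tau$ with $H<P/2$ and $H/\tau\le s^*$, because $s^*<r(m^*+1)$.

If $s^*=B$, take $\tau=1$. If $s^*<B$, take $\tau=\lceil(P-2B)/(2s)\rceil$. Then $s(\tau-1)<(P-2B)/2$, so $H<P/2$. Also $H/\tau<\frac P2\cdot\frac{2s}{P-2B}=s^*$. ∎

**Lemma 2.** *Assume (1). If all members of $A$ hold the bit $b$, every client obtains $b$ from the silent vote. If $m=0$, every client obtains the correct sum from a silent count.*

*Proof.* A PS of block $(k,t)$ that is benign in round $t$ infers $b_k$ correctly, whichever side it is on. At most $H$ of the $2H+1$ PSs are corrupted during the window, so at least $H+1$ reports are correct. ∎

**Lemma 3.** *Assume (1) with $m<K$, and let $\theta=\sqrt{m/(K-m)}$. Suppose each client $k$ holds a value $x_k$ in a known finite set $\Sigma\subset\mathbb R$. After a fixed finite number of silent votes, every client can compute a number $z$ with*

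$$|z-\bar x|\le\theta\,\mathrm{sd}(x).$$

*Proof.* For every set $A$ of $m+1$ clients and every $u\in\Sigma^A$, run a silent vote with bits $b_k=\mathbf 1\{x_k=u_k\}$.

Fix a receiving client. Call $y\in\Sigma^K$ *consistent* if the outcomes seen by this client satisfy, for all $(A,u)$:

- the outcome is 1 whenever $y_k=u_k$ for all $k\in A$;
- the outcome is 0 whenever $y_k\ne u_k$ for all $k\in A$.

By Lemma 2, the true vector $x$ is consistent.

Two consistent vectors $y,y'$ differ in at most $m$ positions. Otherwise, choose a set $A$ of $m+1$ positions where they differ, and let $u=y|_A$. The outcome of that vote would have to be both 1 and 0.

Hence $y$ and $y'$ agree on a set $J$ of $K-m$ positions. Let $c$ be their common mean on $J$. By Cauchy–Schwarz,

$$|c-\bar y|=\Big|\sum_k\Big(\frac{\mathbf 1\{k\in J\}}{K-m}-\frac1K\Big)(y_k-\bar y)\Big|\le\sqrt{\frac{m}{K(K-m)}}\cdot\sqrt K\,\mathrm{sd}(y)=\theta\,\mathrm{sd}(y).$$

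The same holds for $y'$. So the intervals $I(y)=[\bar y-\theta\,\mathrm{sd}(y),\ \bar y+\theta\,\mathrm{sd}(y)]$ of consistent vectors intersect pairwise. Their largest left endpoint $z$ lies in all of them, and in particular in $I(x)$. ∎

The error in Lemma 3 scales with the true standard deviation. Applying the lemma to each coordinate and summing squares therefore loses nothing in higher dimensions.

**Lemma 4.** *In one iteration of Algorithm 3, let $\bar v=\frac1K\sum_kv^k$ and $U=\frac1K\sum_k\|v^k-\bar v\|^2$. Conditionally on the past and on the $v^k$,*

$$\frac1K\sum_k\mathbb E\|w_{n+1}^k-\bar v\|^2\le\rho U,\qquad\text{where }\ \rho=\frac{2Q^2}{(Q-2H)\,r\tau K}.$$

*Proof.* Let $a_i^k$ be the value that $\tilde a_i^k$ would take if PS $i$ reported its uploads truthfully. The two differ for at most $H$ indices $i$.

Changing $H$ entries of a list moves each order statistic by at most $H$ ranks. Thus, in each coordinate, the trimmed mean lies between the mean of the $Q-2H$ smallest and the mean of the $Q-2H$ largest values $a_i^k$. Applying Jensen's inequality to these two means and summing over coordinates gives, for every adversary,

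$$\|w_{n+1}^k-\bar v\|^2\le\frac1{Q-2H}\sum_{i=1}^Q\|a_i^k-\bar v\|^2. \tag{3}$$

Fix $i$. Each of the $K\tau$ client–round pairs contacts $i$ independently with probability $r/Q$. Let $N$ be the number that do.

Given $N\ge1$, the value $a_i^k$ is the mean of a sample of size $N$ drawn without replacement from these pairs. Its mean squared distance from $\bar v$ is at most $U/N$. If $N=0$, then $\frac1K\sum_k\|a_i^k-\bar v\|^2=U$. Since $N$ is binomial,

$$\frac1K\sum_k\mathbb E\|a_i^k-\bar v\|^2\le U\,\mathbb E\frac2{N+1}\le\frac{2QU}{r(K\tau+1)}.$$

Substituting into (3) proves the claim. ∎

### C. Analysis of Impersonation

**Lemma 5.** *Let $1\le m<K$, and suppose that either*

*(a) $rm\le s$, or*

*(b) $rm\le B$ and $P\le2B+s$.*

*For every algorithm there are two instances, each with an adversary, and a set of $K-m$ clients with the following property. At every time, the two expected gaps of each of these clients have average at least $\Phi(m)$.*

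*Proof.* Fix a set $A$ of $m$ clients and a unit vector $\mathbf e$. Put $q=m/K$ and $a=\zeta/(\mu\sqrt{q(1-q)})$. Define

$$F_k^\pm(w)=\frac\mu2\|w\mp a\mathbf e\|^2\quad(k\in A),\qquad F_k^\pm(w)=\frac\mu2\|w\|^2\quad(k\notin A).$$

Both instances have heterogeneity $\mu^2a^2q(1-q)=\zeta^2$. Their gaps at $w$ are $\frac\mu2\|w\mp qa\mathbf e\|^2$, with average at least $\frac\mu2q^2a^2=\Phi(m)$. It therefore suffices to give the clients outside $A$ the same distribution of views in both instances.

Consider a *joint execution* with one copy of each client outside $A$ and two copies of each client in $A$. The two copies hold $F_k^+$ and $F_k^-$, use independent coins, and hear all broadcasts. Let $R_t^+$ and $R_t^-$ be the sets of PSs addressed by the $+$ and $-$ copies in round $t$. Each has size at most $rm$.

Every PS runs its correct program. Its inbox consists of its messages from clients outside $A$, together with its messages from copies of one sign, selected by a rule given below.

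In instance $+$, the real clients in $A$ play the $+$ copies and the adversary simulates the $-$ copies. In instance $-$, the roles are reversed. On each PS that it occupies, the adversary runs the correct program on the inbox prescribed by the rule. If every unoccupied PS already has its prescribed inbox, then induction on $t$ shows that both instances reproduce the joint execution, including the memories of the PSs. It remains to give a rule and legal sets $S_t$ with this property.

*Case (a).* A PS in $R_t^+$ receives the $+$ messages. Every other PS receives the $-$ messages addressed to it, if any.

In instance $+$, let $S_t=R_t^-$. In instance $-$, let $S_t=R_t^+$. In both instances, the rule gives an unoccupied PS exactly the real messages addressed to it. Since $|S_t|\le rm\le s\le B$, the moves are legal.

*Case (b).* Maintain a partition of the PSs into sets $X,Y,Z$ of sizes $B,B,P-2B$. In round $t$, let $D=R_t^+\cup R_t^-$, so $|D|\le2B$. By a fixed rule, swap the members of $Z\cap D$ with distinct members of $(X\cup Y)\setminus D$. There are enough of these, because

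$$|(X\cup Y)\setminus D|=2B-|D|+|Z\cap D|\ge|Z\cap D|.$$

After the swaps, no copy addresses a PS in $Z$. PSs in $X$ receive the $+$ messages, and PSs in $Y$ receive the $-$ messages.

Let $S_t=Y$ in instance $+$ and $S_t=X$ in instance $-$. Unoccupied PSs again have their prescribed inboxes. Each of $X$ and $Y$ gains at most $|Z|\le s$ members per round, so the moves are legal. ∎

The attack in case (a) uses little of the adversary's power. It sends no inconsistent broadcasts, and it chooses $S_t$ without looking at the real uploads of round $t$.

### D. The Error Floor

**Theorem 1.** *Under Assumptions 1 and 2, with $P>2B$ and $m^*<K$,*

$$\Phi(\lfloor s/r\rfloor)\le\mathcal E\le\Phi(m^*).$$

*Moreover:*

1. *If $s\in\{0,B\}$ or $P>2B(s+1)$, then $\mathcal E=\Phi(\lfloor s/r\rfloor)$.*
2. *If $P\le2B+s$, then $\mathcal E=\Phi(\lfloor B/r\rfloor)$.*

*Proof.* The lower bound is trivial when $\lfloor s/r\rfloor=0$, and otherwise follows from Lemma 5(a).

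For the upper bound, take $m=m^*$ and the window of Lemma 1. The algorithm runs in stages $n=1,2,\dots$, and each client outputs the result of the last completed stage.

In stage $n$, the clients consider every point $w$ of the grid $(\frac1n\mathbb Z)^d\cap[-n,n]^d$. They round each coordinate of $\nabla F_k(w)$ to the nearest element of $\Sigma=\frac1n\mathbb Z\cap[-n^2,n^2]$ and apply Lemma 3 to that coordinate. This schedule is fixed in advance, so the clients never need to agree on a query point.

On the cube $[-n,n]^d$ we have $\|\nabla F_k(w)\|\le\|\nabla F_k(0)\|+L\sqrt d\,n$. For large $n$ this is at most $n^2$, so rounding changes each gradient by at most $\sqrt d/n$.

Each client extends its estimates to the whole cube by using the nearest grid point. By Lemma 3, Assumption 2 and smoothness, the resulting function $g$ satisfies

$$\|g(w)-\nabla F(w)\|\le\varepsilon_n:=\theta\zeta+(1+\theta+L)\frac{\sqrt d}{n}$$

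throughout the cube.

The client now takes $n$ local steps $w\leftarrow w-g(w)/L$ from $w=0$, stopping if it leaves the cube. By (2) and induction, its gap never exceeds $\max\{F(0)-F^*,\ \varepsilon_1^2/(2\mu)\}$. This sublevel set is bounded, so for large $n$ the client stays in the cube. By (2) again, its final gap is at most

$$\Big(1-\frac\mu L\Big)^n(F(0)-F^*)+\frac{\varepsilon_n^2}{2\mu}\ \longrightarrow\ \frac{\theta^2\zeta^2}{2\mu}=\Phi(m^*).$$

For statement 1, if $s\in\{0,B\}$ then $s^*=s$. If $P>2B(s+1)$, then $s\le s^*<s+1$. In both cases $m^*=\lfloor s/r\rfloor$.

For statement 2, we have $s^*=B$, and Lemma 5(b) matches the upper bound. ∎

In the range of statement 1, exact learning is possible precisely when $r>s$. With single uploads, each unit of speed lets the adversary impersonate one client. Statement 2 shows that some condition on $P$ is necessary: with a bare benign majority, a slow adversary is as harmful as a freely moving one.

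We now return to Fed-MS as stated in [1]. That paper does not specify what happens when a PS receives no upload. We let the clients substitute the model with which they began the round.

**Corollary 1.** *Let $1\le B<K$ and $P>2B$. Run Fed-MS from $w_0=0$, with any number of local steps and learning rates at most $1/\mu$. There are a one-dimensional quadratic instance, on which the gradients stay bounded, and a static adversary such that the clients' common model $w_T$ satisfies*

$$\limsup_{T\to\infty}\mathbb E[F(w_T)-F^*]\ge\Phi(B)>0.$$

*Proof.* Apply the attack of Lemma 5(a) with $r=1$ and $m=s=B$. The set $S_t$ depends only on the simulated clients. Choose a permutation of the PSs, depending only on $S_t$, that maps $S_t$ into a fixed set of $B$ PSs. Relabel round $t$ by this permutation.

The real clients' destinations remain independent and uniform. The PSs have no memory, and the trimmed mean ignores labels. A static adversary therefore produces the same distribution of models.

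All broadcasts are consistent, so the clients agree after every round. Every local step, average and trimmed mean stays in $[-a,a]$, so the gradients are bounded by $2\mu a$. By Lemma 5, one of the two instances has the stated gap. ∎

This instance satisfies Assumptions 1–4 of [1], so Theorem 1 of [1] does not hold. Its inequality (22) omits the cross term $2\langle\bar w_{t+1}-\bar v_{t+1},\ \bar v_{t+1}-w^*\rangle$, which need not vanish in expectation because the trimmed mean is biased.

### E. Analysis of the Efficient Algorithms

**Theorem 2.** *Suppose $r>s^*$, and let $\tau=\lfloor(B-s)/(r-s)\rfloor+1$. Algorithm 2 takes $(2\lceil\log_2p\rceil+1)\tau$ rounds. With probability at least $1-KHd/p$, every client outputs $Z=\sum_kz_k$. Each client uploads its vector $H+1$ times, and all its other messages are pings.*

*Proof.* Here $m^*=0$. The stated $\tau$ is the smallest integer with $r\tau\ge H+1$. It is therefore at most the window length of Lemma 1, so (1) holds with $m=0$.

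At least one of the $H+1$ PSs in step 1 is benign throughout that window. Hence every client's list contains $Z$ and at most $H$ other vectors. These lists are fixed before $\alpha$ is drawn.

By Lemma 2, all clients learn $\alpha$ and $\sum_kh(z_k)\equiv h(Z)\pmod p$. For a listed $Z'\ne Z$, the entries of $Z'-Z$ have absolute value at most $2KM<p$. Thus $h(Z')-h(Z)$ is a nonzero polynomial in $\alpha$ over $\mathbb F_p$, of degree less than $d$. It vanishes with probability less than $d/p$. A union bound over the at most $KH$ wrong entries finishes the proof. ∎

Consequently, any algorithm whose trusted PS broadcasts sums of bounded fixed-point updates, such as quantized FedAvg, can be reproduced exactly for $n$ iterations with probability at least $1-\delta$. Each iteration takes $\mathcal O(\tau\log(nKMd(H+1)/\delta))$ rounds. For a freely moving adversary and $r=B+1$, we have $\tau=1$, and Theorem 1 shows that no smaller $r$ suffices.

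**Theorem 3.** *Under Assumptions 1–3, if $\rho\le1/4$, then $n$ iterations of Algorithm 3 give*

$$\frac1K\sum_k\mathbb E[F(w_n^k)-F^*]\le\Big(1-\frac\mu L\Big)^n(F(w_0)-F^*)+\frac{18\rho(\zeta+\sigma)^2}{\mu}+\frac{\sigma^2}{\mu K}.$$

*In particular, suppose $r\le s$, $P\ge8B$ and $K\ge128s/r$. Then the choice $\tau=\lceil B/s\rceil$, $Q=4H$ is admissible and gives $\rho\le32s/(rK)\le1/4$.*

*Proof.* Put $\nu=\zeta+\sigma$ and $\bar w_n=\frac1K\sum_kw_n^k$. Let $V_n=\frac1K\sum_k\mathbb E\|w_n^k-\bar w_n\|^2$. Let $\bar v_n$ and $U_n$ denote $\bar v$ and $\mathbb EU$ in iteration $n$. Lemma 4 gives

$$V_{n+1}+\mathbb E\|\bar w_{n+1}-\bar v_n\|^2\le\rho U_n. \tag{4}$$

The spread of the $v^k$ about their mean is at most their spread about $\bar w_n-\nabla F(\bar w_n)/L$. Each map $w\mapsto w-\nabla F_k(w)/L$ is nonexpansive. Minkowski's inequality with Assumptions 2 and 3 therefore gives

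$$\sqrt{U_n}\le\sqrt{V_n}+\nu/L.$$

Since $V_0=0$ and $\sqrt\rho\le1/2$, induction with (4) yields

$$\sqrt{U_n}\le2\nu/L,\qquad\sqrt{V_n}\le2\sqrt\rho\,\nu/L.$$

Write $\bar w_{n+1}=\bar w_n-(\nabla F(\bar w_n)+\Delta_n)/L$, where

$$\Delta_n=\frac1K\sum_k\big(\nabla F_k(w_n^k)-\nabla F_k(\bar w_n)\big)+\frac1K\sum_k\big(g^k-\nabla F_k(w_n^k)\big)-L(\bar w_{n+1}-\bar v_n).$$

The three terms have root mean square at most $2\sqrt\rho\,\nu$, $\sigma/\sqrt K$ and $2\sqrt\rho\,\nu$, respectively. Hence $\mathbb E\|\Delta_n\|^2\le32\rho\nu^2+2\sigma^2/K$. Iterating (2),

$$\mathbb E[F(\bar w_n)-F^*]\le\Big(1-\frac\mu L\Big)^n(F(w_0)-F^*)+\frac{16\rho\nu^2+\sigma^2/K}{\mu}.$$

By smoothness, passing from $\bar w_n$ to the individual models adds at most $LV_n/2\le2\rho\nu^2/\mu$. This proves the bound.

For the stated parameters, $r\le s\le H<2B$, so $\max\{2H+1,r\}\le Q\le P$. Also $H\le2s\tau$, so $\rho=16H/(r\tau K)\le32s/(rK)$. ∎

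With exact gradients and these parameters, the limiting average gap is $\mathcal O(s\zeta^2/(\mu rK))$. By Lemma 5(a), every algorithm has worst-case limiting average gap at least

$$\frac{K-m}{K}\,\Phi(m)\ge\frac{s\zeta^2}{4\mu rK},\qquad m=\lfloor s/r\rfloor .$$

The Fed-MS design, with a suitable pool and window, is therefore optimal up to a constant factor in this range.

## VI. Numerical Illustration

We report no experiments. Table I evaluates Theorem 1 for the network size used in [1], with $K=50$, $P=10$ and $B=2$. Statement 1 applies to every entry, so all values are exact.

| Speed | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $s=0$ | $0$ | $0$ | $0$ |
| $s=1$ | $1/49$ | $0$ | $0$ |
| $s=2$ | $1/24$ | $1/49$ | $0$ |

TABLE I: The error floor in units of $\zeta^2/(2\mu)$.

Adding benign PSs changes none of these entries, whereas a third contact per round removes the floor at every speed.

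## VII. Conclusion

Without secret keys, sparse uploading lets a moving adversary impersonate honest clients. For smooth strongly convex objectives, we determined the resulting error exactly when the adversary moves freely, and at every speed when $P>2B(s+1)$. In these cases, exact learning is possible precisely when each client contacts more PSs per round than the adversary can newly capture.

Two questions remain open. For $0<s<B$ and $2B+s<P\le2B(s+1)$, the bounds of Theorem 1 need not coincide, although $s^*\le2s$ once $P\ge4B$. When the floor is positive, we do not know whether its exact constant can be attained in polynomial time.
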